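\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Df}{\mathcal{D}}
\newcommand{\Bl}{\mathcal{B}}

\begin{document}
\title{Time range of the Gaussian description of crosstalk noise\\
for the Hopfield model with three-body interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The self-consistent signal-to-noise analysis of the 3-body Hopfield model with $N$ neurons and $\alpha N^2$ random binary patterns yields the equations of a Gaussian 3-spin glass with one embedded pattern. We ask how long a network must run before the two systems can be told apart. For fixed load and temperature, bounded activity, and initial data independent of the noncondensed patterns, we prove that the disorder-averaged laws of the entire trajectories merge in total variation for times $o(\sqrt N/\log N)$. This holds for every causal rule that converts noisy local fields into outputs. A network with suitable feedback separates the two systems at times much larger than $\sqrt N$, whereas without feedback the equivalence lasts until $N^{1-\epsilon}$. For deterministic networks whose synapses carry a fixed relative Gaussian imprecision, the threshold is of order $\alpha\sqrt N$ steps, with no logarithm. While the equivalence holds, no transfer function gives errorless retrieval from a noisy cue.
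\end{abstract}
\maketitle

The self-consistent signal-to-noise analysis (SCSNA) \cite{SF} splits the local field of an associative memory into a signal, a Gaussian noise and a multiple of the neuron's own output. Ichiki and Shiino \cite{IS} carried it out for analog networks with 3-body Hebbian couplings and identified the last part with the Onsager reaction term. Their equations, like the earlier replica results for Ising neurons \cite{AA}, are those one would obtain if the contribution of the noncondensed patterns to the couplings consisted of independent Gaussian variables. The 2-body model at extensive load has no such property.

The 3-body couplings are nevertheless far from independent, and a running network keeps measuring them in directions determined by its earlier local fields. Our question is how long the Gaussian description survives this process. We show that, with suitable noise present, it is valid for every observable of the whole trajectory until a time of order $\sqrt N$, up to a logarithm, and that it can fail beyond that time. The failure comes from a small part of the Onsager reaction that is not proportional to the output.

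The dynamics of multibody Hopfield models has been studied with generating functionals at fixed times \cite{DMFT}. Rigorous universality theorems for Langevin dynamics \cite{DLZ,DG} concern independent couplings and bounded times. Wu and Zhou \cite{WZ} follow one algorithm, power iteration, for polynomially many steps on even-order tensors built from Gaussian patterns. Gaussian approximation of an entire Hebbian (Wishart) tensor was studied by Mikulincer \cite{Mik}, and in total variation by De and Kunisky \cite{DK}. It requires far more than $N^2$ patterns. Fixed sets of entries of a Wishart matrix are treated in \cite{BBH}. Khoury \cite{Kh} determines the observation time and the number of adaptive queries needed to find one spike in a tensor whose noise is Gaussian from the outset. To our knowledge, no Gaussian approximation of a Hebbian tensor under arbitrary adaptive measurements has been given.

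We combine the Girsanov formula with Lindeberg's replacement, as was done for independent couplings in \cite{DLZ}. Using the summands already replaced as a smoothing noise is a classical device \cite{Bo}. The likelihood ratio (\ref{LR}) below also appears in \cite{Kh}, and martingale bounds on the low-order coefficients of adaptive protocols are familiar from complexity theory \cite{GSTW}. The estimate specific to the present problem is Eq.~(\ref{four}). The matching test is an adaptive version of the signed four-cycle count used in \cite{BBH}.

Let $\xi^0$ be the condensed pattern and $\xi^1,\dots,\xi^P$ the noncondensed ones, all independent and uniform on $\{\pm1\}^N$. We write $P=\alpha N^2$, allow $\alpha$ to depend on $N$, and assume $P\le N^{5/2}$ throughout. A tensor is regarded as a vector indexed by the triples $e=\{i,j,k\}$ of distinct sites, and $X(\xi)_e=\xi_i\xi_j\xi_k$. The couplings and local fields are
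\begin{equation}
J=\frac{X(\xi^0)+\sqrt P\,S}{N^2},\qquad
h_i(x)=\sum_{j<k(\ne i)}J_{ijk}x_jx_k .
\end{equation}
In the \emph{Hebbian ensemble}, which is the model of \cite{IS}, $S=P^{-1/2}\sum_{\mu=1}^PX(\xi^\mu)$. In the \emph{Gaussian ensemble}, $S$ is a standard Gaussian vector $G$. Both $X(\xi)$ and $G$ have symmetric laws and identity covariance.

We consider two kinds of network. Each may use a random seed, comprising $\xi^0$, the initial state and any external schedule. The seed is independent of $S$ and of the noises introduced below.

In a \emph{stochastic network} the neurons receive the inputs
\begin{equation}
\rmd Y=h(x(t))\,\rmd t+\sqrt{2/\beta}\,\rmd B,\qquad 0\le t\le T,\label{input}
\end{equation}
where $B$ is a standard Brownian motion in $\mathbb R^N$. The output $x(t)$ is any progressively measurable functional of the seed and of $Y$. We say that the \emph{effective duration} is at most $\tau$ if, on every path,
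\begin{equation}
\beta\int_0^T\hat q(t)^2\,\rmd t\le\tau,\qquad \hat q(t)=|x(t)|^2/N .\label{dur}
\end{equation}
The Girsanov formula then defines the law of $Y$ uniquely. For outputs in $[-1,1]$ one can take $\tau=\beta T$. The Langevin network of \cite{IS} corresponds to the rule
\begin{equation}
\rmd x_i=-\phi'(x_i)\,\rmd t+\rmd Y_i ,\label{lang}
\end{equation}
for which condition (\ref{dur}) will be dealt with at the end.

In a \emph{deterministic network} the output $x(t)$, $t=1,\dots,T$, is any measurable function of the seed and of the exact fields at earlier steps. Some imprecision must be present here, since otherwise one step reveals whether $N^2J_{123}$ is an integer. For these networks we therefore replace $S$ in both ensembles by $S+\sigma G'$, where $\sigma>0$ is fixed and $G'$ is an independent standard Gaussian vector.

The record of a network consists of its seed and all its inputs, and it determines the outputs. We denote by $\Delta$ the total variation distance between the laws of the record in the two ensembles, each averaged over the couplings.

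Constants $C$ are absolute unless a subscript or the context indicates otherwise. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Two standard inequalities will be used. Hypercontractivity \cite{OD} states that a polynomial $f$ of degree at most $k$ in independent uniform signs or standard Gaussians obeys $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$. The Burkholder--Davis--Gundy (BDG) inequality \cite{RY} states that a continuous vector martingale $M$ with $M_0=0$ and bracket matrix $Q$ obeys $\E\sup_t|M_t|^{2r}\le C_r\E(\tr Q_T)^r$, with $C_r$ independent of the dimension.

We begin with a general scheme of adaptive linear measurements,
\begin{equation}
\rmd Y=(a_t+A_tS)\,\rmd t+\rmd B,\qquad R_t=\int_0^tA_u^{\top}A_u\,\rmd u .\label{scheme}
\end{equation}
The vector $a_t$ and the matrix $A_t$ are progressively measurable functionals of $Y$. We suppose that $\int|a_t|^2\rmd t$ is bounded, and that $\tr R_T\le d$ and $\|R_T\|\le\Lambda$ on every path. We shall show that the laws of $Y$ in the two ensembles satisfy
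\begin{equation}
\Delta\le C\,\delta\log(2+\Lambda),\qquad \delta=\sqrt N\,d/P .\label{general}
\end{equation}
We may assume $\Lambda\le d\le P$, since $\|R_T\|\le\tr R_T$ and the bound is trivial for $\delta>1$.

Replace the vectors $X(\xi^\mu)$ one at a time by independent Gaussian vectors. At step $k=0,\dots,P-1$ we condition on the patterns with $\mu>k+1$. The tensor then has the form $v_0+\sqrt s\,G_0+\theta$, where $v_0$ is fixed, $s=k/P$, $G_0$ is standard Gaussian, and $\theta$ is either $X(\xi)/\sqrt P$ or $G/\sqrt P$. Until the steps are summed, $\E$ denotes expectation under the law of $Y$ for $\theta=0$, with $G_0$ averaged out.

For a fixed tensor $v$, the density of the path up to time $t$ relative to $v=0$ is $\exp(v\cdot z_t-v\cdot R_tv/2)$, where $z_t=\int_0^tA_u^\top(\rmd Y-a_u\rmd u)$. On integrating over $G_0$ we find that the likelihood ratio of a shift $\theta$ to $\theta=0$ is
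\begin{equation}
L_t(\theta)=\exp\left(\theta\cdot M_t-\tfrac12\theta\cdot Q_t\theta\right),\label{LR}
\end{equation}
with
\[
M_t=(1+sR_t)^{-1}(z_t-R_tv_0),\qquad Q_t=R_t(1+sR_t)^{-1}.
\]
The quadratic variation of $M$ is $\int(1+sR)^{-1}\rmd R\,(1+sR)^{-1}=Q$, so It\^o's formula gives $\rmd L=L\,\theta\cdot\rmd M$. The process $L$ is a positive martingale, being a likelihood ratio. Hence $M$ is a continuous local martingale with bracket $Q$. This bracket is bounded:
\begin{equation}
\tr Q_T\le d,\qquad \|Q_T\|\le\lambda=\lambda_k\equiv\min(\Lambda,P/k).
\end{equation}
Outside differentials and integrals, a process without a time index is evaluated at $T$.

Write $L(\theta)=\sum_nI_n(\theta)$, with $I_n$ homogeneous of degree $n$ in $\theta$. Then
\begin{equation}
\rmd I_n(\theta)=I_{n-1}(\theta)\,\theta\cdot\rmd M,\qquad
|I_n(\theta)|\le C_n(|\zeta|+\sqrt\ell)^n,\label{herm}
\end{equation}
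where $\zeta=\theta\cdot M$ and $\ell=\theta\cdot Q\theta$. By BDG the $I_n$ are martingales with moments of all orders. Let $\av{\cdot}$ be the average over $v=X(\xi)$ or over $v=G$ with the path held fixed, and let $\Df[\cdot]$ be the first average minus the second. Diagonalizing $Q$ and applying the Minkowski inequality and hypercontractivity, and then BDG, we obtain for either average
\begin{equation}
\av{(v\cdot Qv)^n}\le C_nd^n,\qquad \E\av{I_n(v)^2}\le C_nd^n .\label{mom}
\end{equation}

We next truncate the expansion at order $2r$. Fix $\theta$. On the event $\ell<1$, Taylor's formula for $u\mapsto e^{u\zeta-u^2\ell/2}$ gives
\[
\Bigl|L-\sum_{n<2r}I_n\Bigr|\le C_r(|\zeta|+\sqrt\ell)^{2r}e^{|\zeta|}.
\]
Moreover $\E[e^{2|\zeta|};\ell<1]\le2e^2$, because $\E e^{\pm2\zeta-2\ell}=1$. On the event $\ell\ge1$, each $|I_n|$ with $n<2r$ is at most $C_r(|\zeta|+\sqrt\ell)^{2r}$. To treat $L$ on this event, stop it when $\theta\cdot Q_t\theta$ first reaches $1$. The stopped process has second moment at most $e$, so optional stopping gives $\E[L;\ell\ge1]\le(e\,\E\ell^{2r})^{1/2}$. By the Cauchy--Schwarz and BDG inequalities, the mean absolute remainder is thus at most $C_r(\E\ell^{2r})^{1/2}$.

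We average this over $\theta=v/\sqrt P$ by means of (\ref{mom}). Since $\Df[I_n]$ vanishes for odd $n$ and for $n=0,2$, the total variation cost of step $k$ is at most
\begin{equation}
\E\bigl|\Df[L(v/\sqrt P)]\bigr|\le
\sum_{j=2}^{r-1}P^{-j}\bigl(\E\,\Df[I_{2j}]^2\bigr)^{1/2}+C_r(d/P)^r .\label{step}
\end{equation}

Because $Q$ depends on the path, the terms in (\ref{step}) cannot be computed by orthogonality of Hermite polynomials. We use the following substitute. If $V$ is a square integrable continuous vector martingale, then $\E[V_TV_T^\top|\mathcal F_t]\ge V_tV_t^\top$ as matrices, where $\mathcal F_t$ is the history up to time $t$. As $\rmd Q_t/\rmd t$ is adapted and positive semidefinite,
\begin{equation}
\E\Bigl(\int_0^TV_t\cdot\rmd M_t\Bigr)^2=\E\int_0^TV_t\cdot\rmd Q_tV_t
\le\E[V\cdot QV]\le\lambda\,\E|V|^2 .\label{key}
\end{equation}
Take $V=\av{vI_{n-1}(v)}$. The coordinates of $v$ are orthonormal functions, so Bessel's inequality gives $|V|^2\le\av{I_{n-1}^2}$. From (\ref{herm}) and (\ref{mom}) it follows that
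\begin{equation}
\E\,\Df[I_n]^2\le C_n\lambda d^{n-1}.\label{high}
\end{equation}
This will suffice for $n=6$ and $8$.

\emph{The fourth order determines the threshold, and there the tensor structure has to be used.} Put $V=\Df[vI_3]$ and $H=\Df[vv^\top I_2]$, so that $\rmd\Df[I_4]=V\cdot\rmd M$ and $\rmd V=H\,\rmd M$. Two applications of (\ref{key}) give
\begin{equation}
\E\,\Df[I_4]^2\le\lambda\,\E\,\tr(HQH).\label{two}
\end{equation}
Here $I_2(v)=v\cdot Wv/2$ with $W=MM^\top-Q$. For a set $\Omega$ of sites, let $\gamma(\Omega)=\av{I_2(X(\xi))\prod_{i\in\Omega}\xi_i}$ be the Fourier coefficient. The Hebbian average of $v_ev_fI_2$ is $\gamma(e\triangle f)$, where $\triangle$ is the symmetric difference, and $\gamma(\emptyset)=\tr W/2$. The Gaussian average is $\delta_{ef}\tr W/2+W_{ef}$. Therefore
\begin{equation}
H=H_2+H_4+H_6-W,
\end{equation}
where $(H_j)_{ef}$ equals $\gamma(e\triangle f)$ if $|e\triangle f|=j$ and vanishes otherwise.

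A set of four sites is the symmetric difference of $6(N-4)$ ordered pairs of triples, and a set of six sites of $20$. Parseval's identity and (\ref{mom}) give $\E\sum_\Omega\gamma(\Omega)^2\le Cd^2$. Also $\|W\|_F\le|M|^2+d$ and $\E|M|^4\le Cd^2$. Consequently
\begin{equation}
\E\|H-H_2\|_F^2\le CNd^2 .\label{rest}
\end{equation}

The part $H_2$ must be estimated in operator norm. Define the symmetric $N\times N$ matrix $Z$ by $Z_{ij}=\gamma(\{i,j\})$ for $i\ne j$ and $Z_{ii}=0$. With the convention that entries with a repeated index vanish,
\[
v\cdot H_2v=\sum_{l<l'}\sum_{i,j}v_{ill'}Z_{ij}v_{jll'} .
\]
Every triple contains three pairs $\{l,l'\}$, whence $\|H_2\|\le3\|Z\|_F$. Further, (\ref{herm}) gives $\rmd Z_{ij}=\sum_eM_{e\triangle\{i,j\}}\rmd M_e$, the sum running over triples that contain exactly one of $i,j$. Each coordinate of $M$ occurs in the integrand for $6(N-3)$ ordered pairs $(i,j)$. By (\ref{key}),
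\begin{equation}
\E\|H_2\|^2\le9\,\E\|Z\|_F^2\le54N\lambda\,\E|M|^2\le54N\lambda d .\label{H2}
\end{equation}
We insert (\ref{rest}) and (\ref{H2}) into
\[
\tr(HQH)\le2d\|H_2\|^2+2\lambda\|H-H_2\|_F^2 .
\]
Then (\ref{two}) becomes
\begin{equation}
\E\,\Df[I_4]^2\le C\lambda^2Nd^2 .\label{four}
\end{equation}

The bounds (\ref{high}) and (\ref{four}) do not depend on $v_0$, so the conditioning can be removed. Since $\Lambda\le P$, comparison with integrals gives
\[
\sum_k\lambda_k\le CP\log(2+\Lambda),\qquad \sum_k\sqrt{\lambda_k}\le3P .
\]
We sum (\ref{step}) with $r=5$. The eighth order is absorbed in the sixth because $d\le P$, and we find
\begin{equation}
\Delta\le C\left[\frac{\sqrt Nd}{P}\log(2+\Lambda)+\frac{d^{5/2}}{P^2}+\frac{d^5}{P^4}\right].
\end{equation}
The last term equals $\delta^5P/N^{5/2}$ and the middle term is its square root. Both are at most $\delta$ when $\delta\le1$. This proves (\ref{general}).

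If $A_t$ does not depend on $Y$, a better bound is available. In that case $Q$ is deterministic and $\E[L(\theta)L(\theta')]=e^{\theta\cdot Q\theta'}$. With $v'$ an independent copy of $v$, hypercontractivity gives
\[
\E\av{I_n}^2=\av{(v\cdot Qv')^n}/n!\le C_n(\tr Q^2)^{n/2}.
\]
For $d\le P$ we have $\tr Q^2\le P^2$, so the sum over $j$ in (\ref{step}) is at most $C_r\tr Q^2/P^2$. The sum of $\tr Q^2$ over the steps is at most
\[
d^2+P\int_0^1\tr[R^2(1+sR)^{-2}]\,\rmd s\le2Pd .
\]
Thus, for every $r\ge3$,
\begin{equation}
\Delta\le C_r\left[d/P+P(d/P)^r\right]\qquad(d\le P).\label{open}
\end{equation}

We now apply these bounds to networks, conditioning on the seed. After multiplication by $\sqrt{\beta/2}$, Eq.~(\ref{input}) takes the form (\ref{scheme}), with $a_t$ the contribution of $\xi^0$. For $y\in\mathbb R^N$,
\[
|A_t^\top y|^2=\frac{\alpha\beta}{2N^2}\sum_{i<j<k}(y_ix_jx_k+x_iy_jx_k+x_ix_jy_k)^2
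\le\alpha\beta\,\hat q(t)^2|y|^2 .
\]
Since $A_t$ has rank at most $N$, we can take
\begin{equation}
\Lambda=\alpha\tau,\qquad d=N\alpha\tau,\qquad\delta=\tau/\sqrt N .\label{par1}
\end{equation}

A deterministic network evaluates $NT$ adaptively chosen linear functionals of $S+\sigma G'$. Orthonormalizing them in order, and dropping the dependent ones, gives unit vectors $o_1,o_2,\dots$, each determined by the preceding answers. Given $S$, the numbers $o_n\cdot G'$ are independent standard Gaussians. The record is therefore a function of the unit-time increments of (\ref{scheme}) with $a_t=0$ and $A_t=o_n^\top/\sigma$ for $n-1<t\le n$. Here
\begin{equation}
\Lambda=\sigma^{-2},\qquad d=NT\sigma^{-2},\qquad\delta=T/(\sigma^2\alpha\sqrt N).\label{par2}
\end{equation}

It remains to find a network that separates the ensembles. The construction is suggested by a heuristic observation, which is not used in the proof. Ichiki and Shiino \cite{IS} showed that a noncondensed overlap $m^\mu=\xi^\mu\cdot x/N$ acquires the correction $\frac U2[(m^\mu)^2-q/N]$, where $U$ is the susceptibility and $q$ the mean square output. The resulting change of $h_i$ is
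\[
\frac U2\sum_\mu\xi_i^\mu m^\mu\bigl[(m^\mu)^2-q/N\bigr].
\]
For Gaussian $m^\mu$ of variance $q/N$, the linear Hermite component of this expression is
\begin{equation}
\alpha Uq\,(\Sigma x)_i,\qquad \Sigma_{ij}=\frac1P\sum_{\mu}\xi_i^\mu\xi_j^\mu .\label{reaction}
\end{equation}
The diagonal of $\Sigma$ produces the Onsager term $\alpha Uq\,x_i$ of \cite{IS}. The off-diagonal part adds only $O(N^{-1/2})$ to each field, but it is the same whichever neurons carry the reaction. We shall let two disjoint groups of neurons carry it and compare the results.

For vectors $u,y$ with disjoint supports put $S(u,y)_l=\sum_{j,k}S_{ljk}u_jy_k$. A \emph{probe} of $(u,y)$ presents the two states $\sqrt N(u\pm y)$ and takes the difference of the fields. It then subtracts the known contribution of $\xi^0$ and divides by $2\sqrt\alpha$. In a stochastic network we hold each state for a time $1/(\alpha\beta)$ and average the input. The result is $S(u,y)$ plus standard Gaussian noise, at a cost $2(|u|^2+|y|^2)^2/\alpha$ in effective duration; we set $\sigma=1$ in this case. In a deterministic network a probe takes two steps and returns $S(u,y)+\sigma G'(u,y)$.

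Choose six disjoint blocks $\Bl_0,\dots,\Bl_5$ of $N'=\lfloor N/6\rfloor$ sites, a unit vector $u$ supported on $\Bl_0$, and orthonormal vectors $y_1,\dots,y_K$ supported on $\Bl_1$. We require $K\le N'$ and $\kappa\equiv N'K\le P$. For each $t\le K$, let $b_t$ be the probe of $(u,y_t)$ restricted to $\Bl_2$. Let $w_t$ be the probe of $(y_t,b_t/\sqrt{N'})$ restricted to $\Bl_5$, and put $w=K^{-1/2}\sum_tw_t$. The only feedback is that the neurons of $\Bl_2$ emit a linear function of their own earlier inputs.

Repeat the procedure with $\Bl_3,\Bl_4$ in place of $\Bl_1,\Bl_2$, keeping $u$ and $\Bl_5$, and mark the resulting quantities with a prime. The statistic is
\begin{equation}
\hat\rho=w\cdot w'/N' .
\end{equation}
The noise in $b=(b_1,\dots,b_K)\in\mathbb R^\kappa$ has independent entries of variance $\sigma^2$. Given the first-stage probes, the noise in $w$ has independent Gaussian entries, of variance $1$ in the stochastic case and $\sigma^2|b|^2/\kappa$ in the deterministic case. The four groups of probes read disjoint sets of couplings, so their noise sources are independent. The constants in the analysis of $\hat\rho$ may depend on $\sigma$.

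In the Gaussian ensemble, given $b$ and $b'$, the vectors $w$ and $w'$ are independent and centered. Their entries are independent, with variances at most $C(1+|b|^2/\kappa)$ and $C(1+|b'|^2/\kappa)$. Hence $\hat\rho$ has mean zero and variance at most $C/N$.

In the Hebbian ensemble put $c_\mu=\xi^\mu\cdot u$ and $\psi_\mu=((\xi^\mu\cdot y_t)\xi_k^\mu)_{t\le K,\,k\in\Bl_2}$. The $\psi_\mu$ are independent and symmetric, have identity covariance, and satisfy $\E|\psi_\mu|^4\le3\kappa^2$. We have
\[
b=\frac1{\sqrt P}\sum_\mu c_\mu\psi_\mu+\text{noise},\qquad
(w)_l=\frac1{\sqrt P}\sum_\mu f_\mu\xi_l^\mu+\text{noise},\qquad
f_\mu=\frac{\psi_\mu\cdot b}{\sqrt\kappa}.
\]
Given $c=(c_\mu)$, the vectors $f$ and $f'$ are independent and identically distributed. Only terms even in every $\psi_\mu$ survive the average, so that
\begin{align}
\E[f_\mu|c]&=c_\mu\sqrt{\kappa/P},\nonumber\\
\E[f_\mu f_\nu|c]&=c_\mu c_\nu(\kappa+1)/P\qquad(\mu\ne\nu),\label{fm}\\
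\E[f_\mu^2|c]&\le\sigma^2+|c|^2/P+3c_\mu^2\kappa/P .\nonumber
\end{align}
By the first line, the mean of $w$ given the patterns on $\Bl_0\cup\Bl_5$ is the restriction of $\sqrt\kappa\,\Sigma u$ to $\Bl_5$, as (\ref{reaction}) suggests. For $\rho=f\cdot f'/P$, Eq.~(\ref{fm}) yields
\[
\E\rho=\frac\kappa P,\qquad
\E\rho^2=\frac1{P^2}\sum_{\mu,\nu}\E\bigl(\E[f_\mu f_\nu|c]^2\bigr)
\le\frac{(\kappa+1)^2}{P^2}+\frac CP .
\]
The variance of $\rho$ is therefore at most $C/P$.

Now condition on the patterns outside $\Bl_5$ and on $b,b'$. The pairs $((w)_l,(w')_l)$, $l\in\Bl_5$, are then independent, and each product has mean $\rho$. Its second moment is at most $3\chi\chi'$, where $\chi$ and $\chi'$ are the conditional variances of the two factors. Indeed, a linear combination of independent signs and Gaussians has fourth moment at most three times its squared variance. Since $\chi$ is $|f|^2/P$ plus the noise variance, Eq.~(\ref{fm}) and the identity $\E[|b|^2/\kappa\,|\,c]=\sigma^2+|c|^2/P$ give
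\[
\E[\chi\chi']=\E\bigl(\E[\chi|c]^2\bigr)\le C .
\]
Thus $\hat\rho$ has mean $\kappa/P$ and variance at most $C/N$. Applying Chebyshev's inequality in both ensembles to the event $\hat\rho>\kappa/(2P)$, we obtain
\begin{equation}
\Delta\ge1-C\alpha^2N/K^2 .\label{lower}
\end{equation}

Suppose that $N^{3/2}\le P=o(N^{5/2})$, so that $1\le\alpha\sqrt N=o(N)$. Take $K=\lceil g_N\alpha\sqrt N\rceil$ with $g_N\to\infty$ as slowly as we please. Then $K\le N'$ and $\kappa\le P$ for large $N$, and the right side of (\ref{lower}) tends to one. The deterministic network takes $8K\le16g_N\alpha\sqrt N$ steps. For the stochastic network, hypercontractivity gives $\E|b_t|^4\le CN'^2$, so the mean effective duration is at most $Cg_N\sqrt N$ in both ensembles. We set the output to zero if the effective duration reaches $\tau$. By Markov's inequality this occurs with vanishing probability when $g_N\sqrt N=o(\tau)$.

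Combining this construction with (\ref{general}), (\ref{open}), (\ref{par1}) and (\ref{par2}), and choosing $(r-1)\epsilon\ge5/2$ in (\ref{open}), we arrive at the main result.

\medskip\noindent\textbf{Theorem.}
\emph{Let $P=\alpha N^2\le N^{5/2}$, and let the seed be independent of the crosstalk and of the noises.}

\emph{(a) Every stochastic network of effective duration at most $\tau$ satisfies}
\begin{equation}
\Delta\le C\,\frac{\tau}{\sqrt N}\,\log(2+\alpha\tau).\label{A}
\end{equation}
\emph{Every deterministic network with $T$ steps and synaptic imprecision $\sigma>0$ satisfies}
\begin{equation}
\Delta\le C_\sigma\,\frac{T}{\alpha\sqrt N}.
\end{equation}

\emph{(b) Let $N^{3/2}\le P=o(N^{5/2})$, which includes every fixed $\alpha>0$. If $\tau/\sqrt N\to\infty$, there are stochastic networks of effective duration at most $\tau$ with $\Delta\to1$. If $T/(\alpha\sqrt N)\to\infty$ and $\sigma$ is fixed, there are deterministic networks with $T$ steps and $\Delta\to1$.}

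\emph{(c) If the outputs of a stochastic network depend only on the seed, and $\tau\le N^{1-\epsilon}$ with $\epsilon>0$, then $\Delta\le C_\epsilon\tau/N$.}
\medskip

We record two consequences. The first concerns the Langevin network (\ref{lang}). Fix $\alpha$, $\beta$ and a potential $\phi\in C^2$ with $x\phi'(x)\ge c_0x^4-C$ for some $c_0>0$. Let $x(0)$ be part of the seed, with $\hat q(0)\le C$. \emph{Then for $T=o(\sqrt N/\log N)$ the laws of $(x(t))_{t\le T}$ in the two ensembles are at total variation distance $o(1)$.}

To see this, note first that (\ref{lang}) determines $x$ causally from any continuous path $Y$, since $\phi'$ is locally Lipschitz and restoring at large $|x|$. By the usual covering argument, $|\sum_{i<j<k}G_{ijk}x_ix_jx_k|\le C\sqrt N|x|^3$ for all $x$, with probability tending to one. On this event $x\cdot h(x)/N\le C\hat q^{3/2}$ in the Gaussian ensemble. The It\^o drift of $\hat q$ is then at most
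\[
-2c_0\hat q^2+C\hat q^{3/2}+C\le-c_0\hat q^2+C',
\]
so the mean of $\int_0^T\hat q^2\rmd t$, given such couplings, is $O(1+T)$. Choose $\tau$ with $1+T\ll\tau\ll\sqrt N/\log N$, and switch the output off when the effective duration reaches $\tau$. The cutoff is inactive with probability tending to one in the Gaussian ensemble. By (\ref{A}) the same holds in the Hebbian ensemble, and the assertion follows.

The second consequence concerns nonmonotonic transfer functions. In the 2-body model these were found to produce errorless ``super retrieval'' at extensive load \cite{SR}. Suppose that a network of either kind, together with its $\pm1$ read-out, uses the seed only through independent randomness and a cue. In the cue each bit of $\xi^0$ is flipped independently with probability $p_0\in(0,1/2]$. \emph{Then the expected fraction of wrong bits is at least}
\begin{equation}
2p_0\,\Phi\bigl(-1/\sqrt{2\alpha}\bigr)-\Delta ,\label{err}
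\end{equation}
where $\Phi$ is the standard normal distribution function.

Indeed, with probability $2p_0$ the cue at site $i$ may be regarded as an independent fair coin. In the Gaussian ensemble, reveal all the couplings and all the other bits of $\xi^0$. What remains is an observation of $\xi_i^0$ in Gaussian noise, with signal-to-noise ratio at most $\binom{N-1}2/P\le1/(2\alpha)$. Any guess is then wrong with probability at least $\Phi(-1/\sqrt{2\alpha})$. The error fraction is a function of the record with values in $[0,1]$, so passing to the Hebbian ensemble changes its mean by at most $\Delta$. This proves (\ref{err}).

In conclusion, the Gaussian description of the 3-body crosstalk holds for much more than the order parameters. At fixed load it holds in total variation for the joint trajectory of all neurons, for arbitrary transfer functions, up to an effective duration $o(\sqrt N/\log N)$. In that range it excludes super retrieval from a noisy cue. The exponent $1/2$ is optimal, because feedback gives access to the 2-body Hebbian matrix $\Sigma$ contained in the Onsager reaction. We have not determined whether the logarithm in (\ref{A}) can be removed, as it can for imprecise synapses. The network in part (b) is designed for the purpose, and we leave open whether the undriven dynamics (\ref{lang}) remains Gaussian for a longer time.

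\end{document}
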